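# Minimax One-Shot Distributed Sparse Regression with Unknown Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** In one-shot distributed sparse regression, each of $m$ machines holds $n$ observations in dimension $p$, and each worker sends a single message to the master. Averaging debiased lasso estimators attains the pooled rate $s\log p/(mn)$ when $m\lesssim n/(s^2\log p)$. It has not been known whether every one-shot method with short messages must restrict $m$. We answer this question. When the covariance is unknown, messages have $B\gtrsim p$ bits, and the master holds $n^*\ge n$ covariate vectors, we attain the squared error
$$
\frac{s\log p}{mn}+\frac{(s\log p)^2}{n\,(n^*+mB/p)}
$$
in polynomial time. For $p\ge n^4$, we prove a lower bound for all one-shot protocols. It matches up to a constant once $n^*+mB/p\ge n\log n\log p$, and up to a factor $\log n\log p$ otherwise. Thus messages of linear length support about $n/s$ machines and no more. Beyond that point, order $ps\log p$ bits per machine are necessary and sufficient for the pooled rate. In contrast, two rounds of $O(p)$ bits suffice when $n\ge (s\log p)^2$, even with exponentially many machines.

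*Keywords*: Distributed learning; one-shot communication; sparse regression; minimax lower bound; unknown covariance

## 1 Introduction

Large data sets are often held by separate sites that cannot pool their records. Each exchange between the sites may need its own coordination or approval. This makes *one-shot* procedures attractive: every site reports once, and a master combines the reports. See Maleki et al. (2026, Section 3.5) for a recent survey of one-shot and iterative methods.

We study the limits of such procedures in the sparse linear model
$$
Y=X^\top\beta^*+\epsilon,\qquad X\in\mathbb R^p,\qquad |\beta^*|_0\le s, \tag{1}
$$
where $\Sigma=\mathbb E[XX^\top]$ is well conditioned but unknown. There are $m$ machines with $n$ observations each. Write $L=\log p$. With all the data in one place, the optimal squared error has order $sL/(mn)$ (Raskutti et al., 2011). We call this the *pooled rate*.

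The standard one-shot method averages local debiased lasso estimators and thresholds the result (Lee et al., 2017; Battey et al., 2018). Its error bound is
$$
\frac{sL}{mn}+\frac{s^3L^2}{n^2}. \tag{2}
$$
The second term is a bias that averaging does not remove, so (2) gives the pooled rate only for $m\lesssim n/(s^2L)$. This restriction is a main reason for using iterative methods (Wang et al., 2017; Jordan et al., 2019; Tu et al., 2023), whose guarantees require a number of rounds that grows with $m$. To our knowledge, the following question has remained open: *is a restriction on the number of machines a defect of averaging, or does it bind every one-shot protocol with messages of length about $p$?*

Existing lower bounds do not decide this. The bounds of Zhang et al. (2013), Garg et al. (2014) and Braverman et al. (2016) apply to problems that can be solved with about $p$ bits per machine, and so give nothing beyond that budget. Rosenblatt and Nadler (2016) analyze averaging itself. The single-round bounds of Arjevani and Shamir (2015) and Salehkaleybar et al. (2021) concern other classes of optimization and learning problems.

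Our answer depends on the quantity
$$
K=n^*+\frac{mB}{p}, \tag{3}
$$
where $B$ is the message length in bits and $n^*\ge n$ is the number of covariate vectors at the master. Up to a constant, $K$ counts the covariate vectors that the master would hold if the workers spent their whole budget on forwarding them. We prove three results.

- **An estimator.** A polynomial-time one-shot protocol has squared error of order $sL/(mn)+s^2L^2/(nK)$. With $O(p)$ bits, it improves the second term of (2), and the admissible number of machines, by a factor $s$.
- **A lower bound.** No one-shot protocol does better, apart from a logarithmic factor when $K<nL\log n$. Hence the restriction on $m$ cannot be removed with $O(p)$ bits, and removing it takes $\Theta(psL)$ bits.
- **A separation.** If $n\ge(sL)^2$, two rounds of $O(p)$ bits attain the pooled rate for every $m\le e^n$.

**Table 1.** Conditions for the pooled rate when $n^*=n$.

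| Method | Rounds | Message per round | Condition on $m$ |
|---|---|---|---|
| Averaged debiased lasso | 1 | $O(p)$ real numbers | $m\lesssim n/(s^2L)$ suffices |
| Theorem 1 | 1 | $O(p)$ bits | $m\lesssim n/(sL)$ suffices |
| Any protocol (Theorem 3) | 1 | $o(psL)$ bits | $m\lesssim (n\log n)/s$ is **necessary** |
| Theorem 1 | 1 | $O(psL)$ bits | $m\le e^n$ suffices |
| Theorem 2, for $n\ge (sL)^2$ | 2 | $O(p)$ bits | $m\le e^n$ suffices |

### 1.1 Paper Organization and Notations

Section 2 constructs the estimator and states its guarantees. Section 3 presents the lower bound, and Section 4 lists what remains open. The proofs are in the Appendix.

We write $|v|_q$ for the $\ell_q$ norm, $\|A\|$ for the operator norm and $\|A\|_F$ for the Frobenius norm. For $a\in\{1,2\}$, let $\|Z\|_{\psi_a}=\inf\{t>0:\mathbb E\exp(|Z/t|^a)\le2\}$. Mutual information and relative entropy are denoted by $I$ and $\mathrm{KL}$, and logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between lines.

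Machine 1 is the master, and machines $2,\dots,m$ are workers. Each holds $n$ observations from (1). The master also holds $n^*-n\ge0$ unlabeled covariates. All observations are independent.

In a *one-shot protocol with budget $B$*, worker $j$ sends a message $M_j$ taking at most $2^B$ values. The message is a function of the worker's data and of a random seed shared by all machines. The master computes $\hat\beta$ from the messages, its own data and the seed. Computation is unrestricted.

## 2 One-Shot Anchored Estimator for Sparse Linear Regression

### 2.1 Gradients at Local Anchors

Suppose that worker $j$ computes a preliminary estimate $a_j$, which we call its *anchor*. On a fresh part $\mathcal D_j$ of its sample, it evaluates
$$
g_j=\frac1{|\mathcal D_j|}\sum_{i\in\mathcal D_j}X_i(Y_i-X_i^\top a_j).
$$
Given the anchor, $g_j$ has mean $\Sigma(\beta^*-a_j)$. The averages $\bar a$ and $\bar g$ over the workers therefore satisfy
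$$
\Sigma(\beta^*-\bar a)=\bar g+\text{noise of order }(mn)^{-1/2}\text{ in each coordinate}. \tag{4}
$$
This holds although the anchors differ, so no broadcast is needed. The master must still estimate $\Sigma$. However, the error of that estimate is multiplied by $|\beta^*-\bar a|_2\lesssim\sqrt{sL/n}$, so a small number of coarsely quantized covariates is enough.

We quantize by subtractive dithering (Schuchman, 1964). To transmit $x\in\mathbb R^p$, draw a fresh $U$ uniformly from $[-\frac12,\frac12]^p$ using the shared seed, and send the integer vector $\mathrm{round}(x+U)$. The master forms
$$
Q(x)=\mathrm{round}(x+U)-U .
$$
For every $x$, the error $Q(x)-x$ is uniform on $[-\frac12,\frac12]^p$. In particular, it is independent of $x$ and has covariance $I_p/12$. An integer $z$ is coded in unary with $|z|+2$ bits.

For a symmetric matrix $\Gamma$, let $\mathrm{DS}(\Gamma,\phi,\lambda)$ be the Dantzig selector (Candès and Tao, 2007), that is, a solution of
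$$
\min |\beta|_1\quad\text{subject to}\quad|\Gamma\beta-\phi|_\infty\le\lambda .
$$
We set it to zero if the program is infeasible.

---

**Algorithm 1.** One-shot anchored estimator

**Input:** an integer $1\le k\le\lfloor n/3\rfloor$ and tuning parameters $\lambda_0,\lambda$.

1. Each worker $j$ takes three disjoint parts of its sample, each of size $\lfloor n/3\rfloor$.
2. On the first part, it computes the averages $\Gamma_j$ of $XX^\top$ and $\phi_j$ of $XY$. It projects $\mathrm{DS}(\Gamma_j,\phi_j,\lambda_0)$ onto the unit ball and rounds the result to the nearest point $a_j$ of $n^{-1/2}\mathbb Z^p$.
3. On the second part, it computes $g_j$.
4. It transmits $\sqrt n\,a_j$, $Q(\sqrt n\,g_j)$, and $Q(X_i)$ for $k$ covariates from the third part. The message is padded or cut to $B$ bits.
5. The master applies $Q$ to its own covariates. It now has $N=n^*+(m-1)k$ vectors $\tilde X_i=Q(X_i)$, and sets
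$$
\Gamma=\frac1N\sum_{i=1}^N\tilde X_i\tilde X_i^\top-\frac{I_p}{12},\qquad
\bar a=\frac1{m-1}\sum_{j=2}^m a_j,\qquad
\bar g=\frac1{m-1}\sum_{j=2}^m\frac{Q(\sqrt n\,g_j)}{\sqrt n}.
$$

**Output:** $\hat\beta=\mathrm{DS}(\Gamma,\ \Gamma\bar a+\bar g,\ \lambda)$.

---

**Remark 1.** Combining an averaged gradient with the Hessian of a small sample is the principle of approximate Newton and surrogate loss methods (Shamir et al., 2014; Wang et al., 2017; Jordan et al., 2019). Tu et al. (2023) use unlabeled covariates at the master to estimate that Hessian, and Pan et al. (2022) collect a pilot sample from the workers. These methods evaluate all gradients at a common point, which must first be broadcast. Algorithm 1 uses local anchors instead. Subtracting the noise covariance in Step 5 is the usual correction for noisy covariates (Loh and Wainwright, 2012).

### 2.2 Theoretical Results of the Anchored Estimator

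We work under two conditions.

**Condition 1.** The law of $(X,Y)$ belongs to the class $\mathcal P$ defined by (1) and
$$
|\beta^*|_2\le1,\quad \tfrac12I_p\preceq\Sigma\preceq2I_p,\quad \mathbb E[X\epsilon]=0,\quad \|\epsilon\|_{\psi_2}\le3,\quad\sup_{|v|_2=1}\|v^\top X\|_{\psi_2}\le3 .
$$

**Condition 2.** For a sufficiently large absolute constant $C_0$,
$$
s\ge2,\qquad C_0sL\le n\le p,\qquad 2\le m\le e^n,\qquad B\ge C_0p .
$$

Condition 1 does not require $\Sigma^{-1}$ to be sparse. Condition 2 asks for about the local sample size at which one machine can estimate $\beta^*$ to small constant error.

**Theorem 1.** *(One round) Under Conditions 1 and 2, there are choices of $k,\lambda_0,\lambda$, depending only on $(m,n,n^*,p,s,B)$, for which Algorithm 1 satisfies*
$$
|\hat\beta-\beta^*|_2^2\le C\Big(\frac{sL}{mn}+\frac{s^2L^2}{nK}\Big)
$$
*with probability at least $1-C/p$.*

The second term comes entirely from estimating $\Sigma$. If $\Sigma$ is known, the same proof with $\Gamma=\Sigma$ gives the pooled rate with $O(p)$ bits. A second round has the same effect, because it supplies a better anchor.

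**Theorem 2.** *(Two rounds) Assume Conditions 1 and 2, and let $n\ge(sL)^2$. There is a polynomial-time protocol that satisfies $|\hat\beta-\beta^*|_2^2\le CsL/(mn)$ with probability at least $1-C/p$. Each worker sends two messages of $O(p)$ bits, and between them the master broadcasts $O(s\log(pmn))$ bits.*

## 3 Minimax Lower Bound for One-Shot Protocols

### 3.1 A Prior with Two Hidden Supports

Put $q=\lfloor s/2\rfloor$ and $d=\lfloor p/s\rfloor$. Fix disjoint blocks of coordinates $\mathcal A_1,\dots,\mathcal A_q,\mathcal C_1,\dots,\mathcal C_q$, each of size $d$. Draw $\theta_b\in\mathcal A_b$ and $\eta_b\in\mathcal C_b$ uniformly and independently, and set
$$
v=q^{-1/2}\sum_{b=1}^qe_{\theta_b},\qquad u=q^{-1/2}\sum_{b=1}^qe_{\eta_b}.
$$
For parameters $\tau,\delta>0$, let $\rho=\tau\sqrt q$ and $\kappa=\delta\sqrt q$. An observation is generated from independent $Y\sim\mathcal N(0,1)$ and $Z\sim\mathcal N(0,I_p)$ by
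$$
X=\rho Yv+Z+\kappa(v^\top Z)u. \tag{5}
$$

The covariance $\Sigma$ is the identity on the orthogonal complement of $v$ and $u$. In the basis $(v,u)$ it equals
$$
\begin{pmatrix}1+\rho^2&\kappa\\ \kappa&1+\kappa^2\end{pmatrix}.
$$
Since $\mathbb E[XY]=\rho v$, the regression vector is
$$
\beta^*=\frac{\rho\{(1+\kappa^2)v-\kappa u\}}{D},\qquad D=1+\rho^2(1+\kappa^2). \tag{6}
$$
Suppose $\rho,\kappa\le\frac12$. Then the eigenvalues of $\Sigma$ lie in $[\frac12,\frac74]$, $|\beta^*|_2\le1$ and $D\le2$. The noise is Gaussian with variance at most one and is independent of $X$. Hence the law belongs to $\mathcal P$.

By (6), estimating $\beta^*$ requires locating $\eta$. Yet $\mathbb E[XY]$ does not depend on $\eta$. To first order, the coordinates $\eta_b$ are marked only by their covariance $\delta$ with $v^\top Z$.

A worker that knew $v$ could report its $p$ empirical covariances with $v^\top Z$, each carrying the precision of $n$ observations. We take $\tau$ too small for a single worker to locate $v$. The proof then shows that $B$ bits carry no more information about $\eta$, in order, than $B/p$ raw observations. The master may well learn $v$ from the combined messages, but by then the workers have already reported.

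### 3.2 Theoretical Results for General Protocols

**Condition 3.** $p\ge n^4$.

From now on, let $\tau^2=L/(16n)$. The main step is the following inequality.

**Proposition 1.** *Assume Conditions 2 and 3, and let $\delta^2\le1/(16n\log n)$. If $M$ is a function of $n$ observations from (5) and takes at most $2^B$ values, then*
$$
I(\eta;M\mid\theta)\le Cq\delta^2\,\frac Bp .
$$

The right side has no factor $n$, although the message is computed from $n$ observations and $\theta$ is revealed to its recipient.

Let $\mathcal R$ be the infimum of all $r$ for which some one-shot protocol with budget $B$ satisfies
$$
\sup_{P\in\mathcal P}\mathbb P_P\big(|\hat\beta-\beta^*|_2^2>r\big)\le\tfrac14 .
$$

**Theorem 3.** *(Minimax rate) Under Conditions 2 and 3,*
$$
c\Big(\frac{sL}{mn}+\frac{s^2L^2}{n(K+nL\log n)}\Big)\ \le\ \mathcal R\ \le\ C\Big(\frac{sL}{mn}+\frac{s^2L^2}{nK}\Big).
$$
*The lower bound already holds over Gaussian laws for which $\Sigma$ and $\Sigma^{-1}$ have at most $s$ nonzero entries in each row.*

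The two sides have the same order when $K\ge nL\log n$. Since $K\ge n$, they never differ by more than $O(L\log n)$. We can now answer the question in the Introduction.

**Corollary 1.** *Assume Conditions 2 and 3, and let $n^*=n$.*

*(i) If $m\le n/(sL)$ or $B\ge psL$, then $\mathcal R\le CsL/(mn)$.*

*(ii) If $\mathcal R\le A\,sL/(mn)$ for some $A>0$, then*
$$
m\le \frac{CA\,n\log n}{s}\qquad\text{or}\qquad B\ge\frac{c\,psL}{A}.
$$

For example, take $B\asymp p$ and $m\ge nL\log n$. The one-shot error then has exact order $s^2L^2/(mn)$, which exceeds the pooled rate by a factor $sL$. If also $n\ge(sL)^2$, Theorem 2 removes that factor with one more round.

**Remark 2.** Perturbing $\Sigma$ and $\beta^*$ together is familiar from lower bounds for confidence intervals (Cai and Guo, 2017). Dividing a bit budget among coordinates and truncating likelihood ratios are standard in distributed estimation (Zhang et al., 2013; Shamir, 2014; Garg et al., 2014; Braverman et al., 2016). The communication cost of finding correlations was studied by Dagan and Shamir (2018) and Hadar et al. (2019). In our problem the sender holds both correlated variables, and its data do carry information about the relevant direction. Lemma 3 shows that this information is too weak to aim the message.

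## 4 Concluding Remarks and Future Study

One-shot sparse regression with unknown covariance has an error term beyond the pooled rate. For the budgets considered here, forwarding a few quantized covariates is an essentially optimal way to reduce it. Messages of linear length support about $n/s$ machines, and larger networks need messages that are longer by a factor $s\log p$.

Two limitations remain. First, when $K<nL\log n$, our bounds differ by a logarithmic factor. The critical number of machines is therefore located only between $n/(s\log p)$ and $(n\log n)/s$. Second, the lower bound assumes $p\ge n^4$, an exponent that we have not optimized. The rate for budgets below $p$, and for generalized linear models, also deserves study.

## 5 Appendix

Section 5.1 collects the tools. Section 5.2 proves the upper bounds, and Section 5.3 proves the lower bound.

### 5.1 Technical Lemmas

**Lemma 1.** *(Standard inequalities)*

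*(a) (Vershynin, 2010, Section 5.2.) We have $\|UV\|_{\psi_1}\le\|U\|_{\psi_2}\|V\|_{\psi_2}$. If $Z_1,\dots,Z_N$ are independent and centered, with $\|Z_i\|_{\psi_1}\le t$, then*
$$
\mathbb P\Big(\Big|\frac1N\sum_iZ_i\Big|>tx\Big)\le2\exp\{-cN\min(x^2,x)\}.
$$

*(b) (Vershynin, 2010, Section 5.4.) Suppose an $n\times p$ matrix, with $n\le p$, has independent rows distributed as $X$ in Condition 1. Then its operator norm is at most $C\sqrt p$ with probability at least $1-e^{-5p}$.*

*(c) (Gaussian Poincaré inequality; Boucheron et al., 2013.) If $t\sim\mathcal N(0,1)$ and $f$ is locally Lipschitz, then $\mathrm{Var}\,f(t)\le\mathbb Ef'(t)^2$.*

*(d) (Talagrand, 1996.) Let $\gamma=\mathcal N(0,I_n)$. For every probability measure $\nu$ on $\mathbb R^n$, there is a coupling of $x\sim\nu$ and $z\sim\gamma$ with $\mathbb E|x-z|_2^2\le2\,\mathrm{KL}(\nu\|\gamma)$.*

Call a symmetric matrix $\Gamma$ *good* if every principal submatrix of $\Gamma-\Sigma$ of size at most $2s$ has operator norm at most $1/36$.

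**Lemma 2.** *(a) If $\Gamma$ is good and $|\Gamma\beta^*-\phi|_\infty\le\lambda$, then*
$$
|\mathrm{DS}(\Gamma,\phi,\lambda)-\beta^*|_2\le16\sqrt s\,\lambda .
$$
*(b) Under Conditions 1 and 2, each of the matrices $\Gamma_j$ and $\Gamma$ in Algorithm 1 is good with probability at least $1-p^{-2}$.*

*Proof.* (a) Let $\Delta$ be the error. Since $\beta^*$ is feasible and $s$-sparse,
$$
|\Delta|_1\le2\sqrt s\,|\Delta|_2,\qquad |\Gamma\Delta|_\infty\le2\lambda .
$$
Sort the coordinates of $\Delta$ by decreasing magnitude and cut them into consecutive groups $T_1,T_2,\dots$ of size $s$. Then
$$
\sum_i|\Delta_{T_i}|_2\le|\Delta|_2+s^{-1/2}|\Delta|_1\le3|\Delta|_2 .
$$
Goodness gives $|\Delta^\top(\Gamma-\Sigma)\Delta|\le|\Delta|_2^2/4$. Hence
$$
\tfrac14|\Delta|_2^2\le\Delta^\top\Gamma\Delta\le2\lambda|\Delta|_1\le4\sqrt s\,\lambda|\Delta|_2 .
$$

(b) Each matrix is an average of at least $\lfloor n/3\rfloor$ independent terms with mean $\Sigma$. At a fixed unit vector, the quadratic form of each term has $\psi_1$ norm at most $C$. Take a $1/4$-net of the unit sphere on each set of $2s$ coordinates. These nets have at most $(9p)^{2s}$ points in total. The operator norm of a symmetric matrix is at most twice its largest absolute quadratic form on such a net. By Lemma 1(a), the failure probability is at most $2(9p)^{2s}e^{-cn}$, which is at most $p^{-2}$ for large $C_0$. ∎

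### 5.2 Proofs of the Results in Section 2.2

**Proof of Theorem 1.** We first analyze the protocol without cutting any message. Step 3 bounds the probability that a message is cut.

*Step 1: the anchors.* The vector $\phi_j-\Gamma_j\beta^*$ is an average of the centered vectors $X_i\epsilon_i$. By Lemma 1(a), its sup-norm is at most $\lambda_0=C\sqrt{L/n}$ with probability at least $1-p^{-2}$. By Lemma 2, the projected estimator $\tilde\beta_j$ then satisfies $|\tilde\beta_j-\beta^*|_2\le C\sqrt{sL/n}$ with probability at least $1-2p^{-2}$.

Rounding moves a coordinate $x$ by at most $\min(|x|,n^{-1/2})$. Therefore
$$
|a_j|_2\le2,\qquad |a_j-\beta^*|_2\le2|\tilde\beta_j-\beta^*|_2+\sqrt{s/n}.
$$
By Markov's inequality, the fraction of workers for which the bound on $\tilde\beta_j$ fails exceeds $1/p$ with probability at most $2/p$. Every anchor is within distance $3$ of $\beta^*$. So, with probability at least $1-2/p$,
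$$
|\bar a-\beta^*|_2\le r:=C\sqrt{sL/n}.
$$

*Step 2: the master's estimate.* Condition on anchors with $|a_j|_2\le2$ and $|h|_2\le r$, where $h=\beta^*-\bar a$. The samples and dithers used for $\bar g$ and $\Gamma$ are independent of the anchors. Write
$$
\Gamma\beta^*-(\Gamma\bar a+\bar g)=(\Gamma-\Sigma)h-(\bar g-\Sigma h).
$$

Each coordinate of $(\Gamma-\Sigma)h$ is an average of $N$ independent centered variables with $\psi_1$ norm at most $Cr$.

Each coordinate of $\bar g-\Sigma h$ has two parts. One is an average of $(m-1)\lfloor n/3\rfloor$ independent centered variables with $\psi_1$ norm at most $C$. The other is an average of $m-1$ independent centered quantization errors, each bounded by $n^{-1/2}$.

By Lemma 1(a) and Hoeffding's inequality, with probability at least $1-Cp^{-2}$,
$$
|\Gamma\beta^*-(\Gamma\bar a+\bar g)|_\infty\le\lambda:=C\Big(\sqrt{\frac L{mn}}+r\sqrt{\frac LN}\Big).
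$$
Lemma 2 now gives, with probability at least $1-Cp^{-2}$,
$$
|\hat\beta-\beta^*|_2^2\le C\Big(\frac{sL}{mn}+r^2\,\frac{sL}N\Big). \tag{7}
$$

*Step 3: the message length.* An integer vector $z$ takes at most $2p+\sqrt p\,|z|_2$ bits. The anchor satisfies $|\sqrt n\,a_j|_2\le2\sqrt p$.

By Lemma 1(a) and (b), with probability at least $1-2e^{-5n}$, the worker's design matrix has norm at most $C\sqrt p$ and its residual vector on the second part has norm at most $C\sqrt n$. In that case $\sqrt n\,g_j$ and every covariate have norm at most $C\sqrt p$. Each of the $k+2$ transmitted vectors then takes at most $C_1p$ bits, for an absolute constant $C_1$. Choose
$$
k=\min\big\{\lfloor B/(C_1p)\rfloor-2,\ \lfloor n/3\rfloor\big\},
$$
which is positive for large $C_0$. The probability that some message is cut is at most $2me^{-5n}\le2/p$.

If $k=\lfloor n/3\rfloor$, then $N\ge cmn$, and the second term in (7) is at most a constant times the first. Otherwise $N\ge cK$. In both cases, substituting $r^2=CsL/n$ proves the theorem. ∎

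**Proof of Theorem 2.** Split the sample of every machine, including the master, into two halves. Run Algorithm 1 with $k=1$ on the first halves. The master projects the output onto the unit ball, keeps its $s$ largest coordinates in magnitude, and rounds them to $(mn)^{-1/2}\mathbb Z$.

Call the result $a$. It can be broadcast in $O(s\log(pmn))$ bits, and $|a|_2\le2$. Keeping the $s$ largest coordinates at most doubles the distance to the $s$-sparse vector $\beta^*$, and rounding adds at most $\sqrt{s/(mn)}$. Since $N\ge c(n+m)$, (7) shows that, with probability at least $1-C/p$,
$$
|a-\beta^*|_2^2\le r^2:=C\Big(\frac{sL}{mn}+\frac{s^2L^2}{n(n+m)}\Big).
$$

Now run Algorithm 1 with $k=1$ on the second halves, taking $a_j=a$ for all $j$. The anchors need not be sent. Step 2 of the previous proof applies with this value of $r$, so
$$
|\hat\beta-\beta^*|_2^2\le C\Big(\frac{sL}{mn}+\frac{(sL)^3}{n(n+m)^2}\Big)\le\frac{CsL}{mn}.
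$$
The last inequality uses $(n+m)^2\ge4mn$ and $n\ge(sL)^2$. Step 3 of the previous proof bounds the message lengths. ∎

### 5.3 Proofs of the Results in Section 3.2

Throughout this section, Conditions 2 and 3 hold, $\tau^2=L/(16n)$ and $\delta^2\le1/(16n\log n)$. For large $C_0$, these imply
$$
\rho,\kappa\le\tfrac12,\qquad s\log n\le n,\qquad 4s\le n,\qquad d-1\ge\frac p{2s}\ge p^{3/4}\ge256 .
$$

Consider one worker. Let $\mathbf y\in\mathbb R^n$ be its labels and $\mathbf x_1,\dots,\mathbf x_p\in\mathbb R^n$ the columns of its design matrix. Let $V_b=(\mathbf x_l)_{l\in\mathcal C_b}$ and $V=(V_1,\dots,V_q)$. Let $W$ consist of $\mathbf y$ and all columns not in $V$. Put
$$
\xi=q^{-1/2}\sum_{b=1}^q(\mathbf x_{\theta_b}-\tau\mathbf y).
$$
Model (5) has the following properties.

- The vector $\xi$ is a function of $(\theta,W)$. It is standard normal and independent of $\mathbf y$.
- The pair $(\theta,W)$ is independent of $\eta$.
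- Given $(\theta,W,\eta)$, the columns of $V$ are independent. Column $\eta_b$ has law $\mathcal N(\delta\xi,I_n)$, and the other columns are standard normal.

The next lemma says that $W$ does not single out any direction for $\xi$.

**Lemma 3.** *Let $\Lambda(W)=\|\mathbb E[\xi\xi^\top\mid W]\|$. Then $\mathbb E\Lambda(W)\le4$.*

*Proof.* Given $W$, the $\theta_b$ are independent, and
$$
\mathbb P(\theta_b=l\mid W)=\pi_l:=\frac{w_l}{\sum_{l'\in\mathcal A_b}w_{l'}},\qquad w_l=\exp\big(\tau\,\mathbf x_l^\top\mathbf y-\tau^2|\mathbf y|_2^2/2\big).
$$
Let $\omega=\mathbb E\sum_{l\in\mathcal A_1}\pi_l^2=\mathbb E\pi_{\theta_1}$. By the inequality of arithmetic and harmonic means,
$$
\pi_{\theta_1}\le\frac{w_{\theta_1}}{(d-1)^2}\sum_{l\in\mathcal A_1\setminus\{\theta_1\}}w_l^{-1}.
$$
Given $(\mathbf y,\theta_1)$, the variables $w_{\theta_1}$ and $w_l^{-1}$ are independent, and each has mean $\exp(\tau^2|\mathbf y|_2^2)$. Hence
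$$
\omega\le\frac{(1-4\tau^2)^{-n/2}}{d-1}\le\frac{e^{4n\tau^2}}{d-1}\le\frac{p^{1/4}}{p^{3/4}}\le n^{-2}. \tag{8}
$$

Let $\mathbf e=\mathbf y/|\mathbf y|_2$, $\Pi=I_n-\mathbf e\mathbf e^\top$ and $\mathbf z_l=\Pi\mathbf x_l$. The Cauchy–Schwarz inequality gives
$$
\Lambda(W)\le\mathbb E[(\mathbf e^\top\xi)^2\mid W]+\big\|\mathbb E[\Pi\xi\xi^\top\Pi\mid W]\big\|.
$$
The first term has mean one. For the second, the conditional independence of the $\theta_b$ gives
$$
\mathbb E[\Pi\xi\xi^\top\Pi\mid W]\preceq\frac1q\sum_b\sum_{l\in\mathcal A_b}\pi_l\mathbf z_l\mathbf z_l^\top+\mu\mu^\top,\qquad\mu=\frac1{\sqrt q}\sum_b\sum_{l\in\mathcal A_b}\pi_l\mathbf z_l .
$$

The weights $\pi_l$ depend only on $\mathbf y$ and the numbers $\mathbf e^\top\mathbf x_l$. Given these, the $\mathbf z_l$ with $l\in\bigcup_b\mathcal A_b$ are independent standard normal vectors in $\mathbf e^\perp$. Therefore
$$
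\mathbb E\Big\|\sum_{l\in\mathcal A_b}\pi_l(\mathbf z_l\mathbf z_l^\top-\Pi)\Big\|_F^2=n(n-1)\omega,\qquad\mathbb E|\mu|_2^2=(n-1)\omega .
$$
By (8), $\mathbb E\Lambda(W)\le2+n\sqrt\omega+n\omega\le4$. ∎

**Proof of Proposition 1.** Since $\eta$ is independent of $(\theta,W)$,
$$
I(\eta;M\mid\theta)\le I(\eta;M\mid\theta,W)=\mathbb EJ(\theta,W),
$$
where $J(\theta,W)$ is the mutual information between $\eta$ and $M$ at a fixed value of $(\theta,W)$.

Let $P_0$ be the law under which all columns of $V$ are independent and standard normal. Comparing with $P_0$ gives $J\le q\delta^2|\xi|_2^2/2$. Moreover,
$$
\mathbb E\big[|\xi|_2^2\,\mathbb I(|\xi|_2^2>4n)\big]\le\frac4{9n}\mathrm{Var}(|\xi|_2^2)<1 .
$$
So the event $|\xi|_2^2>4n$ contributes at most $q\delta^2$ to $\mathbb EJ$.

In Steps 1–3, we fix $(\theta,W)$ with $0<|\xi|_2^2\le4n$. Put $\alpha=\delta|\xi|_2$ and $T=2\sqrt{\log n}$. Then $\alpha^2\le4n\delta^2$ and $\alpha T\le1$.

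*Step 1: reduction to single columns.* Let $G_b=(M,V_1,\dots,V_{b-1})$. The pairs $(\eta_b,V_b)$ are independent, and $M$ is a function of $V$. Thus $(\eta_1,\dots,\eta_{b-1})$ is independent of $(\eta_b,M)$ given $(V_1,\dots,V_{b-1})$. The chain rule gives
$$
J=\sum_bI(\eta_b;M,\eta_1,\dots,\eta_{b-1})\le\sum_bI(\eta_b;G_b).
$$

Let $P_b$ be the law of $V$ under which $V_b$ is standard normal, while the other blocks keep their marginal laws and all blocks are independent. The law of $V$ given $\eta_b=l$ has density
$$
\ell_l=\exp(\alpha t_l-\alpha^2/2),\qquad t_l=\xi^\top\mathbf x_l/|\xi|_2,
$$
with respect to $P_b$. Mutual information is at most the average relative entropy to any fixed reference law, and relative entropy is at most the $\chi^2$ divergence. Hence
$$
J\le\frac1d\sum_b\sum_{l\in\mathcal C_b}\mathbb E_{P_b}\Big[\big(\mathbb E_{P_b}[\ell_l-1\mid G_b]\big)^2\Big]. \tag{9}
$$

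*Step 2: truncation.* For $l\in\mathcal C_b$, the variable $t_l$ is standard normal under both $P_b$ and $P_0$. Let $\bar t_l$ be $t_l$ clipped to $[-T,T]$, and define
$$
F_l=e^{\alpha\bar t_l-\alpha^2/2}-\mathbb E_{P_0}e^{\alpha\bar t_l-\alpha^2/2}.
$$
As a function of $t_l$, this is $e\alpha$-Lipschitz, and $|F_l|\le2e\alpha T$.

The remainder $\ell_l-1-F_l$ is centered, and its derivative in $t_l$ is $\alpha\ell_l\,\mathbb I(|t_l|>T)$. Lemma 1(c) and the Cauchy–Schwarz inequality give
$$
\mathbb E_{P_b}(\ell_l-1-F_l)^2\le\alpha^2e^{3\alpha^2}\big(2e^{-T^2/2}\big)^{1/2}\le\frac{C\alpha^2}n\le C\delta^2. \tag{10}
$$

*Step 3: removing the other blocks.* Each block other than $b$ has density $d^{-1}\sum_l\ell_l$ with respect to the standard normal law, where the sum runs over that block. Since $e^{\alpha^2}\le 2$ and $q\le d$,
$$
\chi^2(P_b\|P_0)=\Big(1+\frac{e^{\alpha^2}-1}d\Big)^{q-1}-1\le\frac{2q}d\le\frac{2s^2}p .
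$$
It follows that $\int|dP_b-dP_0|\le s\sqrt{2/p}$.

Let $H=\mathbb E_{P_b}[F_l\mid G_b]$. This is a function of $G_b$, bounded by $2e\alpha T$. Therefore
$$
\begin{aligned}
\mathbb E_{P_b}H^2=\mathbb E_{P_b}[2HF_l-H^2]
&\le\mathbb E_{P_0}[2HF_l-H^2]+C\alpha^2T^2s/\sqrt p\\
&\le\mathbb E_{P_0}\Big[\big(\mathbb E_{P_0}[F_l\mid G_b]\big)^2\Big]+C\delta^2 .
\end{aligned}
$$
The last line uses $ns\log n\le n^2\le\sqrt p$. Combining this with (9) and (10),
$$
J\le Cq\delta^2+\frac2d\sum_b\sum_{l\in\mathcal C_b}\mathbb E_{P_0}\Big[\big(\mathbb E_{P_0}[F_l\mid G_b]\big)^2\Big]. \tag{11}
$$

*Step 4: averaging over the hidden direction.* Now fix only $W$. The message is a function of $(W,V)$, so under $P_0$ the joint law of $(V,M)$ does not depend on $\theta$.

For $l\in\mathcal C_b$, let $\nu_l$ be the conditional law of $\mathbf x_l$ given $G_b$ under $P_0$. For each value of $G_b$, take the coupling $(x,z)$ of $\nu_l$ and $\gamma$ from Lemma 1(d). This coupling does not depend on $\theta$ either. Since $F_l$ has mean zero under $\gamma$, its Lipschitz property gives
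$$
\Big(\int F_l\,d\nu_l\Big)^2\le e^2\delta^2\,\mathbb E_{x,z}\big[\{\xi^\top(x-z)\}^2\big]
$$
whenever $|\xi|_2^2\le4n$. Average over the conditional law of $\theta$ given $W$:
$$
\mathbb E_{\theta\mid W}\Big[\mathbb I(|\xi|_2^2\le4n)\Big(\int F_l\,d\nu_l\Big)^2\Big]\le2e^2\delta^2\,\Lambda(W)\,\mathrm{KL}(\nu_l\|\gamma). \tag{12}
$$

Write $I_0$ for mutual information under $P_0$, with $W$ still fixed. The columns are independent under $P_0$, so
$$
\begin{aligned}
\sum_b\sum_{l\in\mathcal C_b}\mathbb E_{P_0}\mathrm{KL}(\nu_l\|\gamma)
&=\sum_b\sum_{l\in\mathcal C_b}I_0(\mathbf x_l;G_b)\\
&\le\sum_bI_0(V_b;M\mid V_1,\dots,V_{b-1})=I_0(V;M)\le B .
\end{aligned}\tag{13}
$$

Combining (11)–(13) with Lemma 3,
$$
\mathbb EJ\le Cq\delta^2+C\delta^2\frac Bd\,\mathbb E\Lambda(W)\le Cq\delta^2\frac Bp .
$$
The last step uses $B\ge p$ and $1/d\le2s/p\le6q/p$. ∎

**Proof of Theorem 3.** The upper bound is Theorem 1. For the lower bound, we bound the probability of error under a prior. We may therefore fix the seed and treat the protocol as deterministic. Let $\mathcal O$ denote everything that the master observes.

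*Step 1: reduction to locating $\eta$.* Suppose that, on each block $\mathcal C_b$, the vector $\beta^*$ equals $-\varepsilon$ at $\eta_b$ and zero elsewhere. Suppose also that
$$
I(\eta;\mathcal O)\le\tfrac18\,q\log d . \tag{14}
$$
Let $\hat\eta_b$ minimize $\hat\beta_l$ over $l\in\mathcal C_b$. If $\hat\eta_b\ne\eta_b$, then the squared error on $\mathcal C_b$ is at least
$$
\hat\beta_{\hat\eta_b}^2+(\hat\beta_{\eta_b}+\varepsilon)^2\ge\tfrac12\big(\hat\beta_{\eta_b}-\hat\beta_{\hat\eta_b}+\varepsilon\big)^2\ge\varepsilon^2/2 .
$$
The $\eta_b$ are independent, so $\sum_bI(\eta_b;\hat\eta_b)\le I(\eta;\mathcal O)$. Fano's inequality and $d\ge256$ give
$$
\frac1q\sum_b\mathbb P(\hat\eta_b\ne\eta_b)\ge1-\frac18-\frac{\log2}{\log d}\ge\frac34 .
$$
Thus at least half of the blocks are wrong with probability at least $1/2$, and
$$
\mathbb P\big(|\hat\beta-\beta^*|_2^2\ge q\varepsilon^2/4\big)\ge\tfrac12 . \tag{15}
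$$

*Step 2: the pooled term.* Take $X\sim\mathcal N(0,I_p)$, independent standard normal noise, and
$$
\beta^*=-\varepsilon\sum_be_{\eta_b},\qquad\varepsilon^2=\frac{\log d}{4mn}.
$$
This law is in $\mathcal P$, and the unlabeled covariates are independent of $\eta$. Comparison with $\beta^*=0$ gives $I(\eta;\mathcal O)\le mnq\varepsilon^2/2$, so (14) holds. Since $q\ge s/3$ and $\log d\ge 3L/4$, (15) gives $\mathcal R\ge csL/(mn)$.

*Step 3: the covariance term.* Use the prior of Section 3.1, and reveal to the master the missing labels of its unlabeled covariates. Given $\theta$, comparison with $\delta=0$ shows that the master's own sample carries at most $n^*q\delta^2/2$ nats about $\eta$.

The machines are independent given $(\theta,\eta)$, and $\eta$ is independent of $\theta$. By Proposition 1,
$$
I(\eta;\mathcal O)\le I(\eta;\mathcal O\mid\theta)\le\frac{n^*q\delta^2}2+\sum_{j=2}^mI(\eta;M_j\mid\theta)\le Cq\delta^2K .
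$$
Choose
$$
\delta^2=\frac{c_1L}{K+nL\log n}
$$
for a small absolute constant $c_1$. Then $\delta^2\le1/(16n\log n)$, and (14) holds.

By (6), Step 1 applies with $\varepsilon=\rho\delta/D\ge\tau\delta\sqrt q/2$. Hence
$$
\mathcal R\ge\frac{q^2\tau^2\delta^2}{16}\ge\frac{c\,s^2L^2}{n(K+nL\log n)} .
$$

The larger of the two lower bounds is at least half of their sum. In both constructions, $\Sigma$ agrees with the identity outside a principal submatrix of size at most $s$. The same then holds for $\Sigma^{-1}$, which proves the last assertion. ∎

**Proof of Corollary 1.** In case (i), $K\ge msL$, so the upper bound of Theor
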